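# Half Powers in the Response Surface: A Continuity Correction for Cointegration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical values of cointegration tests are usually summarized by response surfaces in powers of $1/T$. We ask whether this form remains valid when the statistic is minimized over subsamples, as in the three infimum Engle–Granger tests of Kvist and Vera-Valdés (2026). It does not. Under Gaussian random walks, every lower-tail critical value exceeds its limit by a term of exact order $T^{-1/2}$. The coefficient is $-\zeta(1/2)/\sqrt{2\pi}$ times a conditional mean of the standardized absolute residuals at the searched ends of the minimizing window. A closed-form correction, computed from the residuals of each window, removes this term. The results hold for any number of regressors, with a constant or a trend, and with fixed or BIC-selected lags. They extend to the supremum ADF tests for financial bubbles.

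## 1. Introduction

Response surfaces are the standard way of reporting critical values for unit root and cointegration tests. Following MacKinnon (1996, 2010), quantiles are simulated at several sample sizes and fitted by

$$c_T(\alpha)\approx\beta_\infty+\beta_1T^{-1}+\beta_2T^{-2}+\beta_3T^{-3},\tag{1}$$

and the intercept is read as the asymptotic critical value.

Kvist and Vera-Valdés (2026) use Equation (1) for tests of cointegration over part of a sample. Their forward [FIEG], backward [BIEG], and generalized [GIEG] statistics minimize the Engle and Granger (1987) [EG] statistic over the end of a window, over its start, or over both. Their results contain two anomalies. With one regressor and a constant, the 5% BIEG quantile rises from $-4.860$ at $T=100$ to $-4.310$ at $T=500$, then falls to $-4.483$ at $T=2{,}000$, with standard errors of at most $0.033$. Moreover, all 18 fitted GIEG intercepts lie above the quantile simulated at the largest sample size. The authors therefore leave the asymptotic GIEG critical values unresolved.

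In this paper, we ask what the leading term of the response surface should be. We prove that it is a strictly positive multiple of $T^{-1/2}$, identify the multiple, and show how to remove it from the statistic itself. Our results concern Gaussian random walks, the usual design for simulating critical values. They bear on extrapolation in $T$ and do not call into question values interpolated within a simulated range.

Section 2 explains the mechanism and reviews earlier work. Section 3 states the main results, Section 4 draws the consequences for response surfaces, and Section 5 treats bubble tests. Section 6 concludes. The proofs are in the appendices.

## 2. Methodology

The limit of an infimum statistic searches a continuum of windows, whereas a sample offers only a grid. For a standard Brownian motion observed at spacing $1/T$, the grid misses the minimum by about $\mu T^{-1/2}$ on average, where

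$$\mu=-\zeta(1/2)/\sqrt{2\pi}=0.5826\ldots$$

As one end of a window moves, the EG statistic behaves locally like a Brownian motion whose volatility is the standardized absolute residual at that end. This suggests a loss of $\mu T^{-1/2}$ times that volatility at each searched end.

There are three obstacles to a proof. The volatility is random, can vanish, and depends on the whole window through the estimated cointegrating vector. The estimated variance and lag coefficients add errors that are also of order $T^{-1/2}$. Finally, a statement about one critical value requires control of the minimizing window on the rare event that the statistic lies very close to that value.

### 2.1 Relation to the Existing Literature

Two strands of work are relevant.

The first concerns subsample unit root and cointegration tests. It includes Banerjee et al. (1992), Leybourne et al. (2007), Davidson and Monticini (2010), Phillips et al. (2011, 2015), and Kvist and Vera-Valdés (2026). These papers derive limit laws and simulate critical values. We know of no second-order expansion for their statistics.

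The second concerns corrected diffusion approximations, where the constant $\mu$ and the idea of a correction originate (Chernoff, 1965; Siegmund, 1979; Broadie et al., 1997). Asmussen et al. (1995) describe the error in the Brownian minimum, and we use their result. Keener (2013) treats random walks with curved boundaries, and Bisewski and Ivanovs (2020) treat Lévy processes. Siegmund (1988) obtains discreteness corrections for certain random fields as the threshold grows.

The closest result is that of Gobet and Menozzi (2010). They shift an exit boundary by $\mu$ times the local noise amplitude, and our correction is the analogue of their shift. Their expansion, with remainder $o(T^{-1/2})$, is for uniformly elliptic diffusions in bounded smooth domains. It does not cover FIEG or BIEG, whose state variables form a degenerate diffusion and whose local noise can vanish. GIEG, with its two-dimensional search, is not of exit-time form. We use a different argument, which needs neither a Markov state nor ellipticity and gives a polynomially smaller remainder. Deriving densities from conditionally Gaussian approximations is an idea we take from Fournier and Printems (2010).

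## 3. Theoretical Establishment

We first define the statistics and their corrected versions.

**Definition 1 (Window statistics).** On a window $t_1,\dots,t_2$, let $\hat e_t$ be the OLS residuals of $y_t$ on $x_t\in\mathbb R^N$ and $d_t$, where $d_t=1$ (Case c) or $d_t=(1,t/T)^\top$ (Case ct). Let $EG$ be the $t$-ratio of $\hat e_{t-1}$ in the regression of $\Delta\hat e_t$ on $\hat e_{t-1},\Delta\hat e_{t-1},\dots,\Delta\hat e_{t-p}$ over $t=t_1+p+1,\dots,t_2$. The statistic $S_T$ is the minimum of $EG$ over windows with at least $\lfloor r_0T\rfloor$ observations, subject to $t_1=1$ for FIEG, to $t_2=T$ for BIEG, and to neither for GIEG.

**Definition 2 (Continuity correction).** Let $(\iota_a,\iota_b)$ be $(0,1)$ for FIEG, $(1,0)$ for BIEG, and $(1,1)$ for GIEG. Over the same windows, set

$$\hat h=\frac{\iota_a|\hat e_{t_1}|+\iota_b|\hat e_{t_2}|}{\big(\sum_{t=t_1}^{t_2}\hat e_t^2\big)^{1/2}},\qquad S_T^*=\min\{EG-\mu\hat h\}.\tag{2}$$

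**Assumption 1.**

(i) The vector $(x_t^\top,y_t)^\top$ is a driftless random walk with i.i.d. $N(0,\Omega)$ increments and positive definite $\Omega$. Both $N\ge0$ and $r_0\in(0,1)$ are fixed.

(ii) The order $p$ is fixed, or is selected in each window by BIC from $0,\dots,p_{\max}$. The deterministic bound $p_{\max}=O(T^{1/4})$ may depend on the window length. Candidates are scored on a common sample, and the selected regression is then fitted as in Definition 1.

To describe the limit, let $Z=(X^\top,Y)^\top$ be a standard Brownian motion in $\mathbb R^{N+1}$. For a window $w=(a,b)$ in $[0,1]$ of length $L=b-a$, regress $Y$ on $d$ and $X$ in $L^2[a,b]$. Write $e$ for the residual and $\beta$ for the coefficient of $X$, and put

$$u=\frac{(-\beta^\top,1)^\top}{\sqrt{1+|\beta|^2}},\qquad W=\frac{e}{\sqrt{1+|\beta|^2}},\qquad I=\int_a^bW^2,$$

$$Q(w)=\frac{W(b)^2-W(a)^2-L}{2\sqrt I},\qquad H(w)=\frac{\iota_a|W(a)|+\iota_b|W(b)|}{\sqrt I}.$$

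Let $\mathcal W(r)$ be the set of windows with $L\ge r$, restricted to $a=0$ for FIEG and to $b=1$ for BIEG, and let $\mathcal W=\mathcal W(r_0)$. The limit found by Kvist and Vera-Valdés (2026) is $S=\min_{\mathcal W}Q$. Denote its distribution function by $F$ and its lexicographically first minimizer by $\tau$.

**Proposition 3.1 (The limit law).** The minimizer is almost surely unique on $\{S<0\}$. On $(-\infty,0)$, $S$ has a density $f$, and both $f$ and

$$\mathcal H(x)=\mathbb E[H(\tau)\mid S=x]$$

have strictly positive, locally Hölder continuous versions.

**Theorem 3.1 (Second-order expansion).** Let Assumption 1 hold. For each of FIEG, BIEG, and GIEG there is $\gamma>0$ such that, uniformly on compact subsets of $(-\infty,0)$,

$$\mathbb P(S_T\le x)=F(x)-\frac{\mu\,\mathcal H(x)f(x)}{\sqrt T}+O(T^{-1/2-\gamma}),\tag{3}$$

$$\mathbb P(S_T^*\le x)=F(x)+O(T^{-1/2-\gamma}).\tag{4}$$

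Consequently, for every $\alpha\in(0,1/2)$, the $\alpha$-quantiles $c_T$, $c_T^*$, and $c$ of $S_T$, $S_T^*$, and $S$ satisfy

$$c_T=c+\frac{\mu\,\mathcal H(c)}{\sqrt T}+O(T^{-1/2-\gamma}),\qquad c_T^*=c+O(T^{-1/2-\gamma}).\tag{5}$$

The coefficient does not depend on the lag rule. Estimating the variance and the lag coefficients moves the statistic by $O_p(T^{-1/2})$, but leaves its distribution unchanged at that order.

## 4. Response Surface Functions

By Equation (5), no polynomial in $1/T$ approximates $c_T$ to within $o(T^{-1/2})$. The error in the fitted intercept also has a definite sign.

**Proposition 4.1 (Bias of the intercept).** Let Assumption 1 hold and let $\alpha\in(0,1/2)$. Fix distinct sample sizes $T_1,\dots,T_m$, positive weights, and a degree $j<m$. Fit a polynomial of degree $j$ in $1/T$ by weighted least squares to the exact $\alpha$-quantiles at $\lambda T_1,\dots,\lambda T_m$. As the integer $\lambda$ grows, the intercept is

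$$c+C\mu\mathcal H(c)\lambda^{-1/2}+o(\lambda^{-1/2}),$$

where $C>0$ depends only on the sample sizes, weights, and degree.

Both anomalies in Section 1 have the sign that these results predict. The quantiles must eventually approach their limit from above, and the intercept of Equation (1) is eventually not negative enough.

The form of $Q$ also suggests why the FIEG tables look stable. Minimization favors a small $|W(b)|$ and a large $|W(a)|$, and only the former enters the FIEG coefficient. We offer this as an interpretation and do not prove an ordering of the coefficients.

### 4.1 Practical Guide: Using the Correction

A response surface for $S_T$ should include $T^{-1/2}$ as a regressor. To estimate asymptotic critical values, one can instead simulate $S_T^*$. It has the same limit and needs only residuals that the scan already computes.

The correction leaves higher-order terms in place, and the published tables indicate that these are large for $T$ near 100. At such sample sizes, either statistic should be compared with its own simulated quantiles.

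## 5. Application: Tests for Financial Bubbles

The SADF, BSADF, and GSADF statistics of Phillips et al. (2011, 2015) maximize an ADF $t$-ratio with an intercept over the same three search sets, with BSADF evaluated at the end of the sample. Take $N=0$ and Case c, and define $F^+$, $f^+$, and $\mathcal H^+$ from $\max_{\mathcal W}Q$ and its maximizer.

**Theorem 5.1 (Supremum ADF statistics).** Let Assumption 1(i) hold with a fixed lag order. On $(0,\infty)$, $f^+$ and $\mathcal H^+$ exist and are positive and locally Hölder continuous. For some $\gamma>0$, locally uniformly in $x>0$,

$$\mathbb P(\max ADF\le x)=F^+(x)+\frac{\mu\,\mathcal H^+(x)f^+(x)}{\sqrt T}+O(T^{-1/2-\gamma}).$$

For $\max\{ADF+\mu\hat h\}$, the same expansion holds without the $T^{-1/2}$ term.

Thus, at fixed trimming, positive asymptotic critical values computed on a discrete grid are too small by a term of order $T^{-1/2}$.

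## 6. Conclusion

Searching over windows introduces a half power of the sample size into the distribution of an Engle–Granger statistic. Its coefficient is determined by the end residuals of the minimizing window, and the same residuals provide a correction.

Three limitations remain. First, the proof uses Gaussian increments, and random walk theory suggests that the constant changes with the innovation law. Second, our exponent $\gamma$ is small, and we do not show that the next term has order $1/T$. Third, we report no simulations, so the numerical values of $\mathcal H$ and the revised asymptotic critical values remain to be computed.

## References

Asmussen, S., Glynn, P., Pitman, J., 1995. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5, 875–896.

Banerjee, A., Lumsdaine, R.L., Stock, J.H., 1992. Recursive and sequential tests of the unit-root and trend-break hypotheses. *J. Bus. Econom. Statist.* 10, 271–287.

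Bisewski, K., Ivanovs, J., 2020. Zooming-in on a Lévy process: Failure to observe threshold exceedance over a dense grid. *Electron. J. Probab.* 25. arXiv:1904.06162.

Broadie, M., Glasserman, P., Kou, S., 1997. A continuity correction for discrete barrier options. *Math. Finance* 7, 325–349.

Chernoff, H., 1965. Sequential tests for the mean of a normal distribution IV. *Ann. Math. Statist.* 36, 55–68.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Davidson, J., Monticini, A., 2010. Tests for cointegration with structural breaks based on subsamples. *Comput. Statist. Data Anal.* 54, 2498–2511.

Engle, R.F., Granger, C.W.J., 1987. Co-integration and error correction. *Econometrica* 55, 251–276.

Fournier, N., Printems, J., 2010. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 343–360.

Gobet, E., Menozzi, S., 2010. Stopped diffusion processes: Boundary corrections and overshoot. *Stochastic Process. Appl.* 120, 130–162.

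Keener, R., 2013. Improving Brownian approximations for boundary crossing problems. *Bernoulli* 19. arXiv:1301.7625.

Kvist, O., Vera-Valdés, J.E., 2026. Cointegration by parts: Locating cointegration in time. arXiv:2609.10020.

Leybourne, S., Kim, T.-H., Taylor, A.M.R., 2007. Detecting multiple changes in persistence. *Stud. Nonlinear Dyn. Econom.* 11(3).

MacKinnon, J.G., 1996. Numerical distribution functions for unit root and cointegration tests. *J. Appl. Econometrics* 11, 601–618.

MacKinnon, J.G., 2010. Critical values for cointegration tests. Queen's Economics Department Working Paper 1227.

Phillips, P.C.B., Shi, S., Yu, J., 2015. Testing for multiple bubbles: Historical episodes of exuberance and collapse in the S&P 500. *Int. Econ. Rev.* 56, 1043–1078.

Phillips, P.C.B., Wu, Y., Yu, J., 2011. Explosive behavior in the 1990s Nasdaq. *Int. Econ. Rev.* 52, 201–226.

Shepp, L.A., 1979. The joint density of the maximum and its location for a Wiener process with drift. *J. Appl. Probab.* 16, 423–427.

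Siegmund, D., 1979. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11, 701–719.

Siegmund, D., 1988. Approximate tail probabilities for the maxima of some random fields. *Ann. Probab.* 16, 487–501.

## Appendix A. Limiting Objects, Supporting Lemmas, and Proofs

Lemmas A.1 and A.2 show that the minimum rarely lies close to a given level, and that when it does, nearly minimizing windows are usually close together. Lemma A.3 turns a small change in the statistic into a change in its distribution function, and Lemma A.4 identifies the coefficient. Lemma A.5 handles the trimming boundary, Lemma A.6 computes the loss from the grid, and Lemma A.7 expands the sample statistic.

### A.1 The Limiting Objects

Throughout, $x$ ranges over a compact interval in $(-\infty,0)$, windows have $L\ge r_0/2$, and distances between windows use the maximum norm. We write $S_B=\min_BQ$ for a closed set $B$ of windows.

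Let $\varepsilon\downarrow0$ be a parameter, later a negative power of $T$. An event is *negligible* if its probability is $O(\varepsilon^D)$ for every $D$. We write $\xi\prec y$, or $\xi=O_\prec(y)$, if $\{|\xi|>\varepsilon^{-\eta}y\}$ is negligible for every $\eta>0$. These bounds are uniform in $x$ and hold at all windows simultaneously.

We use two standard facts. Brownian increments over spans at most $\varepsilon^c$ are $O_\prec(\varepsilon^{c/2})$. A Gaussian polynomial of degree at most two is $O_\prec$ of its $L^2$ norm, simultaneously over polynomially many such variables. Every variable whose expectation we take has second moment bounded by a power of $1/\varepsilon$, so negligible events are discarded without comment.

For a continuous path $z$, let $\Gamma_w$ be the Gram matrix on $w$ of $z$ projected off $d$. Put

$$K(z)=1+\|z\|_\infty+\max_w\lambda_{\min}(\Gamma_w)^{-1}.$$

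Since $I=u^\top\Gamma_wu$, the functional $Q(w;z)$ is a smooth function of $a$, $b$, $z(a)$, $z(b)$, $\int_a^bzd^\top$, and $\int_a^bzz^\top$. Its derivatives are bounded by polynomials in $K(z)$. Its derivative in the path is

$$DQ_w[h]=v_a^\top h(a)+v_b^\top h(b)+\int_a^b\psi_w^\top h,\qquad v_a=-\frac{W(a)u}{\sqrt I},\quad v_b=\frac{W(b)u}{\sqrt I}.$$

In particular, $H=\iota_a|v_a|+\iota_b|v_b|$.

Let $Z'$ be an independent copy of $Z$. Set $G(w)=DQ_w[Z']$, and let $\varsigma(w)$ be its standard deviation given $Z$. For an interval $E$, let $Z'_E$ equal $Z'$ minus its chord on $E$, and zero elsewhere.

### A.2 Supporting Lemmas

**Lemma A.1 (Non-degeneracy).** The variable $K(Z)$ has moments of all orders. There are variables $K_E$ and $K_*$, with all moments bounded uniformly in $E$, such that

$$\operatorname{sd}(DQ_w[Z'_E]\mid Z)\ge\frac{|E|^2|Q(w)|}{K_E}\quad\text{if }E\subset[a,b],\qquad \varsigma(w)\ge\frac{|Q(w)|}{K_*}.$$

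*Proof.* Consider a continuous Hilbert seminorm of infinite rank on scalar paths. By the Karhunen–Loève expansion, the Gram matrix of the coordinates of $Z$ is $\sum_j\lambda_jg_jg_j^\top$, with independent standard normal vectors $g_j$ and infinitely many $\lambda_j>0$. It dominates a multiple of a Wishart matrix with arbitrarily many degrees of freedom. Its least eigenvalue therefore has all negative moments.

Every window contains one of finitely many fixed intervals, and $\Gamma_w$ increases with the window. This proves the claim about $K$.

Now perturb $Y$ by $h$. To first order, the regression coefficients depend on $h$ through $\int dh$ and $\int Xh$, where $d$ is the deterministic regressor, and $\int e^2$ changes by $2\int eh$. Hence the last coordinate of $\psi_w$ is $-QY/\int e^2$ plus a linear combination of $d$ and $X$. It has the form $v^\top Z+\ell$, with $\ell$ affine and $|v|\ge|Q|/K^2$.

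Apply the first paragraph to the squared seminorm $\min_\ell\operatorname{Var}\int_E(\,\cdot+\ell)Y'_E$, where the minimum is over affine functions. By scaling, the resulting Gram matrix is $|E|^4$ times a matrix whose law does not depend on $E$. This gives the first inequality. The second follows by using the finitely many fixed intervals, since $Z'_E$ is independent of $Z'-Z'_E$. ∎

It follows that $Q$, $H$, $u$, $v_a$, $v_b$, $G$, and $\varsigma$ are $O_\prec(1)$. They change by $O_\prec(\omega^{1/2}+\rho)$ when the window moves by $\omega$ and the path by $\rho$, for positive powers $\omega,\rho$ of $\varepsilon$. Further, $Z^\rho=\sqrt{1-\rho^2}Z+\rho Z'$ has the law of $Z$, and

$$Q(w;Z^\rho)=Q(w)+\rho G(w)+O_\prec(\rho^2).\tag{A.1}$$

We use Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1). It states that the minimum of $m$ jointly Gaussian variables, with arbitrary means and variances at least $s^2$, lies in a given interval of length $\ell$ with probability at most $(\ell/s)(\sqrt{2\log m}+2)$.

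**Lemma A.2 (Levels and near ties).**

(i) Uniformly over closed nonrandom $B$, $\mathbb P(|S_B-x|\le\varepsilon)\prec\varepsilon$.

(ii) The probability that $S\ge x-\varepsilon$ and that $Q\le x+\varepsilon$ at two windows of $\mathcal W$ more than $\varepsilon^{1/12}$ apart is $O_\prec(\varepsilon^{5/4})$.

*Proof.* Take $\rho=\varepsilon^{1/2}$.

(i) By Equation (A.1), the event $|S_B(Z^\rho)-x|\le\varepsilon$ forces $|S_B-x|\le\varepsilon^{1/2-\eta}$. It also forces $\min(Q+\rho G)$ to lie within $O_\prec(\varepsilon)$ of $x$, where the minimum runs over those points of an $\varepsilon^2$-net of $B$ at which $Q\le x/2$. Given $Z$, Lemma A.1 and Nazarov's inequality bound the probability of the latter event by $O_\prec(\varepsilon/\rho)$.

Let $A(\varepsilon)$ be the supremum of the probability in (i). For every $\eta$ and $D$, we have shown that

$$A(\varepsilon)\le\varepsilon^{1/2-\eta}A(\varepsilon^{1/2-\eta})+O(\varepsilon^D).$$

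Thus $A\prec\varepsilon^s$ implies $A\prec\varepsilon^{(1+s)/2}$. Iterating from $s=0$ proves (i).

(ii) Let $\omega=\varepsilon^{1/12}$. If two windows are more than $\omega$ apart, some interval $E$ of the grid with mesh $\omega/2$ lies in one of them and has interior disjoint from the other. For this $E$, let $B_1$ and $B_2$ be the sets of windows in $\mathcal W$ of the two kinds. The event in (ii) puts both $S_{B_1}$ and $S_{B_2}$ within $\varepsilon$ of $x$.

Replace only the bridge $Z_E$ by $\sqrt{1-\rho^2}Z_E+\rho Z'_E$. This preserves the law of $Z$ and leaves $S_{B_2}$ unchanged. As in (i), the conditional probability that the new $S_{B_1}$ is within $\varepsilon$ of $x$ is $O_\prec(\varepsilon^{1/2}\omega^{-2})$. Apply (i) to $B_2$ and sum over the $O(1/\omega)$ intervals. The total is $O_\prec(\varepsilon^{3/2}\omega^{-3})$. ∎

From now on, let $\rho=\varepsilon^{48/49}$ and $\varsigma=\varsigma(\tau)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define

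$$\kappa=\kappa_\varepsilon(x)=\frac1{\rho\varsigma}\,\phi\Big(\frac{x-S}{\rho\varsigma}\Big),$$

taking $\kappa=0$ if $\varsigma=0$, which requires $S=0$.

Put $\rho_+=\rho^{1-\eta}$ and $\omega=(4\rho_+)^{1/12}$. Since $\eta>0$ is arbitrarily small, we absorb factors $\varepsilon^{-C\eta}$ into $\prec$. Let $\mathcal A$ be the event that $|S-x|\le2\rho_+$ and that every window of $\mathcal W$ with $Q\le S+2\rho_+$ lies within $\omega$ of $\tau$. Lemma A.2 gives

$$\mathbb P(|S-x|\le2\rho_+)\prec\rho,\qquad\mathbb P(\{|S-x|\le2\rho_+\}\setminus\mathcal A)\prec\rho^{5/4}.\tag{A.2}$$

When $|S-x|\le2\rho_+$, Lemma A.1 gives $1/\varsigma\prec1$. When $|S-x|>\rho_+/2$, the kernel $\kappa$ is smaller than every power of $\varepsilon$. Hence

$$\mathbb E\kappa\prec1,\qquad\mathbb E[\kappa;\mathcal A^c]\prec\rho^{1/4}.\tag{A.3}$$

**Lemma A.3 (Linearization).** Let $B$ be closed, nonrandom, and within Hausdorff distance $O(\varepsilon^2)$ of $\mathcal W$. Let $R(w;Z)$ be continuous on $B$, with the moments of $\max_B|R|$ bounded by powers of $1/\varepsilon$. Suppose that $R\prec\varepsilon$ and $R(w;Z^\rho)-R(w;Z)\prec\rho^2$. Then $S'=\min_B(Q+R)$ satisfies

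$$\mathbb P(S'\le x)=F(x)-\mathbb E[(S'-S)\kappa]+O_\prec(\varepsilon^{50/49}).$$

*Proof.* We have $S'-S\prec\varepsilon$ and

$$S'(Z^\rho)=\min_B(Q+R+\rho G)+O_\prec(\rho^2).$$

On $\mathcal A$, the minimizers of both $Q+R$ and $Q+R+\rho G$ lie within $2\omega$ of $\tau$. There $G-G(\tau)\prec\rho^{1/24}$, so

$$S'(Z^\rho)=S'+\rho G(\tau)+O_\prec(\rho^{25/24}).$$

Given $Z$, the variable $G(\tau)$ is $N(0,\varsigma^2)$. On $\mathcal A$, the conditional probability that $x$ separates $S'(Z^\rho)$ from $S'+\rho G(\tau)$ is therefore $O_\prec(\rho^{1/24})$. It cannot separate them when $|S-x|>2\rho_+$. Equation (A.2) now gives

$$\mathbb P(S'\le x)=\mathbb E\,\Phi\Big(\frac{x-S'}{\rho\varsigma}\Big)+O_\prec(\rho^{25/24}).$$

Subtract the same identity for $S$ and expand $\Phi$. The remainder is $O_\prec(\varepsilon^2/\rho^2)$ on an event of probability $O_\prec(\rho)$, and is smaller than every power of $\varepsilon$ elsewhere. Finally, $\varepsilon^2/\rho=\rho^{25/24}=\varepsilon^{50/49}$. ∎

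**Lemma A.4 (Weighted densities).** For $J=1$ and $J=H$, the measure $\mathbb E[J(\tau);S\in\mathrm dx]$ has a strictly positive, locally Hölder density $g_J$ on $(-\infty,0)$. Moreover,

$$\mathbb E[J(\tau)\kappa_\varepsilon(x)]=g_J(x)+O(\varepsilon^{1/50}).$$

*Proof.* *Step 1. Existence and continuity.* Apply Lemma A.3 with $B=\mathcal W$, $R=-yJ$, and $y=\varepsilon/2$. On $\mathcal A$ we have $S'-S=-yJ(\tau)+O_\prec(\varepsilon\rho^{1/24})$. By Equation (A.3),

$$\frac{\mathbb P(S'\le x)-F(x)}y=\mathbb E[J(\tau)\kappa_\varepsilon(x)]+O_\prec(\varepsilon^{1/49}).$$

With $y$ held fixed, the same identity holds for $\kappa_{\varepsilon'}$ whenever $\varepsilon/2\le\varepsilon'\le\varepsilon$. Summing over dyadic scales shows that the expectations converge uniformly, at the stated rate, to a function $g_J$.

Each expectation is $O(\rho^{-2})$-Lipschitz in $x$. To see this, use Lemma A.1 when $S\le x/2$, and $|\partial_x\kappa|\le C|x-S|^{-2}$ otherwise. Hence

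$$|g_J(x)-g_J(x')|\le C\varepsilon^{1/50}+C\varepsilon^{-2}|x-x'|,$$

and taking $\varepsilon=|x-x'|^{1/3}$ gives Hölder continuity. For continuous $\chi$ with compact support in $(-\infty,0)$,

$$\int\chi g_J=\lim\mathbb E[J(\tau)\chi(S+\rho G(\tau))]=\mathbb E[J(\tau)\chi(S)].$$

*Step 2. Positivity.* Let $q=\dim d$ and $z(s)=(s^q,\dots,s^{q+N})^\top$. On each window, the residual of $z$ is a nonzero multiple of a shifted Legendre polynomial, so $|W(a)|=|W(b)|>0$. It follows that $S(Az)=S(z)/A<0$ for $A>0$. Also, $H(w;Az)$ is positive and independent of $A$.

Choose $A_1<A_2$ with $S(A_1z)<x<S(A_2z)$, and put $h=(A_2-A_1)z$. Let $Z$ lie in a small uniform ball around $A_1z$, an event of positive probability. Along $Z+\lambda h$, $0\le\lambda\le1$, the quantity $K$ is bounded and $H$ is bounded away from zero. The function $S(Z+\lambda h)$ is uniformly Lipschitz in $\lambda$ and crosses a fixed neighborhood of $x$. For small $y$, it therefore lies in $[x,x+y]$ on a set of $\lambda$ of measure at least $y/C$.

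The Cameron–Martin densities of these shifts are bounded below on the ball, because $h$ is smooth. Averaging the Cameron–Martin formula over $\lambda$ gives $\mathbb E[J(\tau);x\le S\le x+y]\ge y/C'$. Thus $g_J(x)>0$. ∎

**Lemma A.5 (Trimming).** The map $r\mapsto\mathbb P(S_{\mathcal W(r)}\le x)$ is Lipschitz near $r_0$, uniformly in $x$.

*Proof.* Extend $Z$ to the real line. The law of the field $Q$ is invariant under dilations of time about any point.

Let $B$ consist of the windows of $\mathcal W(r)$ with length at most $r+\delta$ and midpoint at most $1/2$. Let $B_j$ be its dilation about $0$ by $(1+\delta/r)^j$, and put $E_j=\{S_{B_j}\le x\}$. Then $B_1,\dots,B_m\subset\mathcal W(r+\delta)$ for some $m\ge1/(C\delta)$.

The events $E_i\setminus(E_{i+1}\cup\dots\cup E_{i+m})$, $0\le i\le m$, are disjoint and equally likely. Hence $\mathbb P(S_B\le x<S_{\mathcal W(r+\delta)})\le C\delta$. For midpoints at least $1/2$, dilate about $1$ instead. ∎

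The next lemma uses three known facts. Let a Brownian bridge run from $0$ to $z$ in time $k$, with minimum $m$ attained at time $t$.

(a) For $y\le\min(0,z)$, $\mathbb P(m<y)=\exp\{-2y(y-z)/k\}$. Given $m$, the density of $t$ is proportional to

$$\{t(k-t)\}^{-3/2}\exp\Big\{-\frac{m^2}{2t}-\frac{(z-m)^2}{2(k-t)}\Big\}$$

(Shepp, 1979).

(b) Given $(m,t)$, the two pieces of the path seen from the minimum are independent three-dimensional Bessel bridges (Asmussen et al., 1995).

(c) The minimum of a two-sided three-dimensional Bessel process over the integer grid, shifted by an independent uniform variable, has mean $\mu$ (Asmussen et al., 1995; see also Bisewski and Ivanovs, 2020).

**Lemma A.6 (Loss from the grid).** Let $U_j$ be at most $k^{100}$ independent Brownian bridges from $0$ to $z_j$, with integer lengths $k_j\in[k,2k]$ and $|z_j|\le\sqrt k\log k$. For real numbers $c_j$, let

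$$\mathcal D=\min_{j,\ s\in[0,k_j]\cap\mathbb Z}\{c_j+U_j(s)\}-\min_{j,\ s\in[0,k_j]}\{c_j+U_j(s)\}.$$

Then $\mathbb E\mathcal D=\mu+O(k^{-1/11})$, uniformly in all these choices.

*Proof.* Put $\Lambda=(\log k)^2$ and $\nu=k^{2/5}$. Outside an event of probability smaller than every power of $1/k$, all bridges satisfy

$$|U_j(s)-U_j(s')|\le\Lambda\max(1,|s-s'|)^{1/2},\tag{A.4}$$

and then $\mathcal D\le\Lambda$.

*Step 1. One bridge wins by a wide margin.* Let $U_j$ have minimum $m_j$ at $t_j$, and set $i_j=\lfloor t_j\rfloor$. The threshold

$$y_j=\min\Big\{0,\ z_j,\ \min_{i\ne j}(c_i+m_i)-c_j\Big\}$$

is independent of $U_j$. Almost surely, exactly one $j$ has $m_j<y_j$, and under Equation (A.4) that index has $y_j\ge-2\Lambda\sqrt k$. For such $y_j$, fact (a) gives

$$\mathbb P(y_j-\nu\le m_j<y_j\mid y_j)\le C\nu\Lambda k^{-1/2}\,\mathbb P(m_j<y_j\mid y_j).$$

Sum over $j$ and use Equation (A.4). The disjoint events

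$$\mathcal E_j=\big\{m_j<y_j-\nu,\ -m_j\le\Lambda\sqrt{i_j+1},\ z_j-m_j\le\Lambda\sqrt{k_j-i_j}\big\}$$

then have total probability $1-O(\Lambda k^{-1/10})$.

On $\mathcal E_j$, Equation (A.4) implies that $\mathcal D$ equals the loss $\mathcal D_j$ of bridge $j$ alone, since $\Lambda<\nu$ for large $k$. The event $\mathcal E_j$ depends on $U_j$ only through $(m_j,i_j)$. It remains to compute $\mathbb E[\mathcal D_j\mid m_j,i_j]$ on it.

*Step 2. The winner is locally a Bessel process.* Condition on $(m_j,t_j)$. By (b), each side of the minimum can be written as

$$|V(s)+(s/\ell)\{y\mathbf e_1-V(\ell)\}|,\qquad0\le s\le\ell.$$

Here $V$ is a three-dimensional Brownian motion, $\mathbf e_1$ is a unit vector, and $\nu\le y\le2\Lambda\sqrt\ell$. Let $\mathcal D^\circ$ be the grid minimum obtained by replacing each side with $|V(s)|$, $s\ge0$.

On $s\le\sqrt\nu$, the largest difference between the two paths has mean $O(\sqrt\nu\Lambda/\sqrt\ell)=O(\Lambda^2\nu^{-1/2})$.

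The probability that either path is at most $\Lambda$ at some grid point $s>\sqrt\nu$ is $O(\Lambda^3\nu^{-1/4})$. For $|V|$, sum the Gaussian density bound $C\Lambda^3s^{-3/2}$. For the bridge, sum $C\Lambda^3\min(s,\ell-s)^{-3/2}$ up to $\ell-\sqrt\nu$. Beyond that point, the Gaussian vector has mean of length at least $\nu/2$ and coordinate variance at most $\sqrt\nu$, so the contribution is negligible.

Both minima are bounded by values at a grid point next to $t_j$, and these values have Gaussian tails. Therefore

$$\mathbb E[\,|\mathcal D_j-\mathcal D^\circ|\mid m_j,t_j]=O(\Lambda^4\nu^{-1/4}).$$

By (a), the logarithmic derivative of the density of $t_j$ on $[i_j,i_j+1]$ is $O(\Lambda^4/\nu^2)$. The grid offset is thus uniform up to that relative error. Fact (c) gives $\mathbb E[\mathcal D_j\mid m_j,i_j]=\mu+O(\Lambda^4k^{-1/10})$, which completes the proof. ∎

We now turn to the sample. Shifting the series, transforming $x_t$ linearly, adding linear functions of $x_t$ to $y_t$, and rescaling $y_t$ leave all the statistics unchanged. We may therefore take $\Omega$ to be the identity.

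For fixed $p$, put $n=T-p-1$ and write the data as $\sqrt nZ(t/n)$, $-p\le t\le n$. Associate the window $i-p,\dots,j$ with $w=(i/n,j/n)$. The windows searched are then the grid points of $\mathcal W(r_n)$, where $r_n=r_0+O(1/n)$. With $\Delta_t=Z(t/n)-Z((t-1)/n)$, define

$$M_l(s)=\sum_{1\le t\le ns}\big(\Delta_t\Delta_{t-l}^\top-\mathbb E\,\Delta_t\Delta_{t-l}^\top\big),\qquad M=M_0+2\sum_{l=1}^pM_l.$$

These are $O_\prec(n^{-1/2})$, and their increments over spans $O(\omega)$, for $\omega\ge1/n$, are $O_\prec((\omega/n)^{1/2})$.

**Lemma A.7 (The sample statistic).** For fixed $p$ and $\theta\in\{0,\mu\}$, we have $EG-\theta\hat h=Q(w)+R(w)+O_\prec(1/n)$, where

$$R(w)=-\frac{W(b)^2-W(a)^2+L}{4L\sqrt I}\,u^\top\{M(b)-M(a)\}u-\frac{\theta H(w)}{\sqrt n}.\tag{A.5}$$

*Proof.* The window Riemann sums of $dd^\top$, $Zd^\top$, and $ZZ^\top$ differ from their integrals by Gaussian polynomials of degree at most two with $L^2$ norm $O(1/n)$. Divide the residuals by $\{n(1+|\hat\beta|^2)\}^{1/2}$. Then $\hat e_t=W(t/n)+O_\prec(1/n)$. Also, $\Delta\hat e_t$ equals $\hat u^\top\Delta_t$ plus a constant of size $O_\prec(1/n)$, where $\hat u=u+O_\prec(1/n)$ is a unit vector.

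Write $\Psi=W(b)^2-W(a)^2$ and $\chi_l=u^\top\{M_l(b)-M_l(a)\}u$. Summation by parts gives, for $1\le l\le p$,

$$\begin{aligned}
\textstyle\sum(\Delta\hat e_t)^2&=L+\chi_0+O_\prec(1/n),&\textstyle\sum\Delta\hat e_t\Delta\hat e_{t-l}&=\chi_l+O_\prec(1/n),\\
2\textstyle\sum\hat e_{t-1}\Delta\hat e_t&=\Psi-L-\chi_0+O_\prec(1/n),&2\textstyle\sum\hat e_{t-1}\Delta\hat e_{t-l}&=\Psi+L+O_\prec(n^{-1/2}).
\end{aligned}$$

In addition, $\sum\hat e_{t-1}^2=nI+O_\prec(1)$, and the Gram matrix of the lagged differences is $L$ times the identity up to $O_\prec(n^{-1/2})$. Partialling out the lags yields

$$EG=\frac{\Psi-L-\chi_0-(\Psi+L)\sum_{l\ge1}\chi_l/L}{2\{I(1+\chi_0/L)\}^{1/2}}+O_\prec(1/n).$$

Expand the square root and use $\hat h=n^{-1/2}H(w)+O_\prec(1/n)$. ∎

### A.3 Proofs of the Main Results

*Proof of Proposition 3.1.* Cover a compact interval of levels by $O(1/\varepsilon)$ intervals of length $\varepsilon$, sum Lemma A.2(ii), and let $\varepsilon\to0$. This proves uniqueness. The remaining claims follow from Lemma A.4 with $f=g_1$ and $\mathcal H=g_H/g_1$. ∎

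*Proof of Theorem 3.1 for fixed $p$.* Take $k=\lceil n^{1/100}\rceil$ and $\varepsilon=(k/n)^{1/2}$, so that $\varepsilon^{50/49}=O(n^{-0.505})$. Divide $[0,1]$ into blocks of between $k$ and $2k$ grid steps. A *cell* is a set of windows in which each searched endpoint ranges over one block.

*Step 1. Reduction to unions of cells.* Let $B^-$ be the union of the cells contained in $\mathcal W(r_n)$, and $B^+$ the union of those meeting it. For $B=B^\pm$, let $S'_B$ be the minimum of $Q+R$ over the grid points of $B$, with $R$ from Equation (A.5). By Lemma A.7,

$$S'_{B^+}-n^{-3/4}\le\min\{EG-\theta\hat h\}\le S'_{B^-}+n^{-3/4}.$$

The field $R$ satisfies the conditions of Lemma A.3, since $M(Z^\rho)-M(Z)$ has $L^2$ norm $O(\rho n^{-1/2})$. Apply that lemma to $S'_B\pm n^{-3/4}$ and to $S_B$, and subtract. Lemma A.5 gives $\mathbb P(S_B\le x)=F(x)+O(\varepsilon^2)$, so

$$\mathbb P(S'_B\pm n^{-3/4}\le x)=F(x)-\mathbb E[(S'_B-S_B)\kappa]+O_\prec(\varepsilon^{50/49}).\tag{A.6}$$

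It suffices to evaluate this expectation for both choices of $B$.

*Step 2. Freezing the coefficients.* Let $\mathcal F$ be generated by the values of $Z$ at block endpoints, and let $\bar Z$ interpolate those values linearly. Then $\|Z-\bar Z\|_\infty\prec\varepsilon$. The window integrals of $Zd^\top$ and $ZZ^\top$ differ from those of $\bar Z$ by only $O_\prec(\varepsilon^2)$. Indeed, given $\mathcal F$, the terms linear in $Z-\bar Z$ are sums of $O(\varepsilon^{-2})$ independent centered Gaussian variables of size $O_\prec(\varepsilon^3)$, and the quadratic term is $O_\prec(\varepsilon^2)$.

Fix a corner $w_C=(a_C,b_C)$ in each cell $C\subset B$. Let $\bar\tau$ minimize $Q(w_C;\bar Z)$, with minimum $\bar S$. Other bars denote evaluation at $(\bar\tau;\bar Z)$, and $\bar\kappa$ is the kernel built from $\bar S$ and $\bar\varsigma$. Let $\mathcal C$ contain the cells with $Q(w_C;\bar Z)\le\bar S+\rho_+$. Both $S_B$ and $S'_B$ are attained in these cells.

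Let $\mathcal G\in\mathcal F$ be the event that:

- $|\bar S-x|\le\rho_+$;
- all cells of $\mathcal C$ lie within $3\omega$ of $\bar\tau$;
- $K(\bar Z)$ and $1/\bar\varsigma$ are at most $\varepsilon^{-\eta}$;
- all block increments of $\sqrt nZ$ have norm at most $\sqrt k\log k$.

Since $\bar S-S\prec\varepsilon$, Equation (A.2) gives $\mathbb P(\mathcal G\setminus\mathcal A)\prec\rho^{5/4}$. On $\mathcal A\setminus\mathcal G$, apart from a negligible event, the first condition fails and $\kappa$ is smaller than every power of $\varepsilon$.

On $\mathcal A\cap\mathcal G$, we have $|\tau-\bar\tau|\le2\omega$. In every cell of $\mathcal C$, Taylor's formula gives

$$Q(a,b)=Q(w_C;\bar Z)+\bar v_a^\top\{Z(a)-Z(a_C)\}+\bar v_b^\top\{Z(b)-Z(b_C)\}+O_\prec(\varepsilon\omega^{1/2}).\tag{A.7}$$

In these cells we also have $R=\bar R+O_\prec(n^{-1/2}\omega^{1/2})$. Here $\bar R$ is Equation (A.5) at $\bar\tau$, with barred coefficients but the original $M$. Finally, $\kappa-\bar\kappa\prec\rho^{-1}(\varepsilon/\rho+\omega^{1/2})$.

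Let $\mathcal D$ be the grid minimum minus the continuous minimum, over $\mathcal C$, of the main term in Equation (A.7). Both $\mathcal D$ and $\bar R$ are $O_\prec(n^{-1/2})$. Since $\varepsilon/\rho=\varepsilon^{1/49}$ and $\omega^{1/2}\prec\varepsilon^{2/49}$, the preceding bounds yield

$$\mathbb E[(S'_B-S_B)\kappa]=\mathbb E[1_{\mathcal G}\bar\kappa(\mathcal D+\bar R)]+O_\prec(\varepsilon^{50/49}).\tag{A.8}$$

Together with Lemma A.4, they also give $\mathbb E[1_{\mathcal G}\bar\kappa]=O(1)$ and

$$\mathbb E[1_{\mathcal G}\bar\kappa\bar H]=g_H(x)+O(\varepsilon^{1/50}).\tag{A.9}$$

*Step 3. The conditional means.* Given $\mathcal F$, the paths in different blocks are independent Brownian bridges. On $\mathcal G$, the start blocks and end blocks occurring in $\mathcal C$ form disjoint families, because $\omega\to0$.

First restrict $b$ to the grid while conditioning on the start blocks. Then restrict $a$ to the grid while conditioning on the end blocks. For each searched endpoint, the increase in the minimum is an instance of Lemma A.6, scaled by $|\bar v_b|/\sqrt n$ or $|\bar v_a|/\sqrt n$. It is zero if that scale vanishes. Hence, on $\mathcal G$,

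$$\mathbb E[\mathcal D\mid\mathcal F]=n^{-1/2}\bar H\{\mu+O(k^{-1/11})\}.$$

Each entry of $M(s)$ has the form $n^{-1}(g^\top Ag-\operatorname{tr}A)$, with $g$ standard normal and $\|A\|=O(1)$. Conditioning on $\mathcal F$ replaces $A$ by $\Pi A\Pi$, where the projection $\Pi$ onto the block sums has rank $O(n/k)$. Thus $\mathbb E[M(s)\mid\mathcal F]\prec(nk)^{-1/2}$ simultaneously in $s$, and

$$\mathbb E[\bar R\mid\mathcal F]=-\theta n^{-1/2}\bar H+O_\prec((nk)^{-1/2}).$$

Equations (A.6), (A.8), and (A.9) now give

$$\mathbb P(\min\{EG-\theta\hat h\}\le x)=F(x)-(\mu-\theta)g_H(x)n^{-1/2}+O_\prec(n^{-1/2}k^{-1/11}).$$

Taking $\theta=0$ and $\theta=\mu$ proves Equations (3) and (4).

*Step 4. Quantiles.* Time reversal interchanges $W(0)$ and $W(1)$ on the full window. Hence $\mathbb P(S<0)\ge\mathbb P(Q(0,1)<0)\ge1/2$, so $c<0$. Since $f(c)>0$ and both $f$ and $g_H$ are Hölder near $c$, inversion gives Equation (5), after reducing $\gamma$ if necessary. ∎

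### A.4 Lag Selection

*Proof of Theorem 3.1 under BIC.* We compare the statistic with its version for $p=0$.

*Step 1. Lags are rarely selected.* The product estimates in Lemma A.7 hold on the common sample, simultaneously for all lags up to $O(n^{1/4})$, in the following form. The Gram matrix of the lagged differences differs from $L$ times the identity by $O_\prec(n^{-1/4})$ in operator norm. Their products with the level are $O_\prec(1)$, by summation by parts, so partialling out the level changes each entry by $O_\prec(1/n)$. The product of lag $l$ with $\Delta\hat e_t$ is an increment of $\hat u^\top M_l\hat u$, up to $O_\prec(1/n)$.

Selecting $p\ge1$ requires the residual sum of squares to fall by at least a fixed multiple of $p\log n/n$. Outside a negligible event, selection of $p$ in any window therefore implies

$$V_p:=\max_s\sum_{l=1}^p\|M_l(s)\|_F^2\ge c_1p\,\frac{\log n}n$$

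for a constant $c_1>0$.

Any unit linear combination of the entries of $M_1,\dots,M_p$ is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $2/n$ whenever the Gram matrix of the stacked lagged increments has norm at most $2$, which fails with negligible probability. The exponential maximal inequality and a $1/2$-net of the unit sphere give, up to that event,

$$\mathbb P(V_p\ge y^2)\le5^{p(N+1)^2}e^{-ny^2/16}.\tag{A.10}$$

Summing over $p$, there is a fixed $p_0$ such that, with probability $1-O(1/n)$, no window selects an order above $p_0$. By Lemma A.7, the two minima then differ by $O_\prec(n^{-1/2})$. They differ only if $V_{p_0}\ge c_1\log n/n$.

*Step 2. Selection rarely changes the decision.* Let $c_2=\min(c_1/64,1/2)$, and redefine $\mathcal F$ and $\bar Z$ using $k=\lceil n^{c_2}\rceil$. If $x$ separates the two minima on the event of Step 1, then $|S(\bar Z)-x|\le n^\eta(k/n)^{1/2}$. This event belongs to $\mathcal F$ and has probability $O_\prec((k/n)^{1/2})$ by Lemma A.2(i).

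Construct a Brownian motion $\tilde Z$ with the same bridges and presample increments as $Z$, but with independent block sums. It is independent of $\mathcal F$. Each entry of $n\{M_l(Z)-M_l(\tilde Z)\}$ is a centered Gaussian quadratic form of bounded norm and rank $O(n/k)$. Hence $M_l(Z)-M_l(\tilde Z)\prec(nk)^{-1/2}$.

It follows that $V_{p_0}\ge c_1\log n/n$ forces $V_{p_0}(\tilde Z)\ge c_1\log n/(4n)$. By Equation (A.10), the latter event has probability $O(n^{-c_2})$. By independence, $x$ separates the two minima with probability $O_\prec(n^{-1/2-c_2/2})$. Equations (3) and (4) therefore carry over, and Equation (5) follows as before. ∎

## Appendix B. Proofs for Response Surfaces and Bubble Tests

*Proof of Proposition 4.1.* The fitted intercept is a linear function of the quantiles, with coefficients that do not depend on $\lambda$. Equation (5) gives the stated expansion, where $C$ is the value at zero of the weighted polynomial fit to $\sqrt v$ at the points $v_i=1/T_i$.

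By the Cauchy–Binet formula, this fit is a convex combination of the interpolating polynomials at $j+1$ of the points. For each interpolant $\pi$, the interpolation error $-\pi(0)$ is a positive multiple of $\prod_i(-v_i)$ times the $(j+1)$st derivative of $\sqrt v$ at some positive point. These factors have signs $(-1)^{j+1}$ and $(-1)^j$. Hence $\pi(0)>0$, and so $C>0$. ∎

*Proof of Theorem 5.1.* The demeaned series sums to zero over its window. Its lagged levels and its differences therefore have sums of size $O_\prec(1)$ over the ADF sample. Adding an intercept changes each product in Lemma A.7 by $O_\prec(1/n)$, so that lemma applies to $ADF$.

Now repeat Sections A.1–A.3 with $-Q$ and $-ADF$ in place of $Q$ and $EG$, at the negative level $-x$. The proofs of Equations (3) and (4) are unaffected by the change of sign, except for the path chosen in Step 2 of Lemma A.4.

There, take $z(s)=s^2$. On every window,

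$$W(b)=\frac{L(a+2b)}3>\frac{L(2a+b)}3=-W(a)>0.$$

Thus $H(w;Az)$ is positive and independent of $A$, while $\max_{\mathcal W}Q(w;Az)$ runs from $-\infty$ to $+\infty$ as $A$ runs over $(0,\infty)$. The positivity argument applies at every level. Changing signs gives the stated expansions. ∎
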